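\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dr}{dr}

\title{Non-asymptotic Identification of LTI Systems\\ from the Shortest Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short an input/output trajectory can be before learning a linear time-invariant (LTI) system becomes ill-conditioned. Up to polynomial factors, we determine the smallest singular value of the input/state data matrix at every trajectory length. For a stable system with $p$ inputs and a generic input matrix, it equals $\kappa^{-1/(p+1)}$. Here $\kappa$ measures how flat the characteristic polynomial can be made on the unit circle by a multiplier whose degree is the number of spare samples. Random inputs attain this value, and no bounded input does better. In particular, square random block Hankel matrices are polynomially conditioned, so least-squares estimation of Markov parameters is robust as soon as it is defined. For every stable system with a bounded number of inputs, the change from exponential to polynomial conditioning occurs at the peak group delay of the poles. We derive an identification guarantee that holds from the minimal length on, and a lower bound for all learners.
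\end{abstract}

\section{Introduction}

A learned model is only as reliable as the experiment behind it, and experiments are often short. Oymak and Ozay \cite{oo} gave a finite sample analysis of a standard two-step method for a single trajectory: estimate $T$ Markov parameters by least squares, then apply the Ho-Kalman algorithm \cite{hk}. With $p$ inputs, their guarantee starts once the number $N$ of regression rows exceeds $Tp$ by a polylogarithmic factor. They point out that the data matrix is already tall at $N=Tp$, which is therefore the natural benchmark. This raises a basic question. Once a trajectory is long enough to determine a system, does it determine the system robustly? If not, how much longer must it be?

Earlier work approaches this question from two sides. The statistical literature gives error bounds after a burn-in period \cite{lwom,jp,blmy,survey}. For Markov parameters, the burn-in was reduced to order $Tp\log(Tp)$ in \cite{dmr,lee}. These arguments use concentration or small-ball estimates, and need more rows than unknowns by at least a constant factor. The literature on data-driven control gives exact rank conditions, notably the fundamental lemma \cite{willems} and the length of the shortest noise-free experiment \cite{shortest}. Rank conditions say nothing about noise. Their robust versions \cite{coulson} assume a singular value bound on a larger Hankel matrix of the input.

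The missing piece is a bound for a structured random matrix that is square or nearly so. Loubaton \cite{loubaton} located the spectrum of block Hankel matrices with many channels, which gives a lower bound under proportional oversampling. Onatski and Kargin \cite{ok} showed that, for one channel, the normalized smallest singular value tends to zero even under such oversampling. Square scalar Toeplitz matrices were studied in \cite{pan}. A polynomial bound for them can also be deduced from Rump's theorem on structured distances to singularity \cite{rump}. That route uses the symmetry of a scalar Hankel matrix, which is lost for $p>1$. We are not aware of a polynomial bound for square multichannel Hankel matrices, or of a sharp bound for the states of a general system.

This paper answers the question up to factors polynomial in the dimensions and the inverse stability margin.
\begin{itemize}
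\item For the regression of \cite{oo}, no oversampling is needed. At $N=Tp$, noise is amplified by at most a fixed power of $N$, for all $T$ and $p$ (Theorem \ref{thm:hankel}).
\item For the joint input/state data, we give a two-sided formula for the smallest singular value, valid at every length (Theorem \ref{thm:main}). It depends on the system only through its poles.
\item The formula can be exponentially small well beyond the length at which the data have full rank. It becomes polynomial at the peak group delay of the poles (Theorem \ref{thm:delay}). This length governs the identification problem itself (Section \ref{sec:id}).
\end{itemize}
We measure the state in whitened coordinates. The obstruction found here is thus different from the ill-conditioned Gramians that make some systems hard to learn \cite{hard}: it is caused by the length of the experiment alone.

\section{Problem Setup}

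We begin with notation. $\|\cdot\|$ is the Euclidean or spectral norm, $X^*$ is the conjugate transpose, and $\TT$ is the unit circle. We write $z-A$ for $zI-A$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

The system has $n$ states, $p$ inputs and $m$ outputs, and its matrices are real:
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+e_t .
\end{equation}
The disturbance $e_t$ collects the measurement noise and the response to any process noise. Throughout, $(A,B)$ is controllable and the spectral radius $\rho$ of $A$ is less than $1$. Set
\[
\chi(z)=\det(z-A),\qquad \Gamma=\sum_{j\ge0}A^jBB^*(A^*)^j,\qquad \Gc(z)=D+C(z-A)^{-1}B .
\]
We allow $n=0$, with $\chi=1$ and $\rho=0$.

\subsection{Data Matrices}

Fix a horizon $T\ge0$ with $n+Tp\ge1$. A trajectory of length $\bar N=N+T-1$ contains $N$ windows of length $T$. For $T\le t\le \bar N$ define
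\[
\bar u_t=[u_t^*~u_{t-1}^*~\dots~u_{t-T+1}^*]^*\in\R^{Tp},\qquad
\phi_t=\begin{bmatrix}\bar u_t\\ \Gamma^{-1/2}x_{t-T+1}\end{bmatrix}\in\R^{Tp+n}.
\]
Let $U$ and $\Phi$ be the matrices with rows $\bar u_t^*$ and $\phi_t^*$. Then $U$ is the design matrix of \cite{oo}, and $\Phi$ is the matrix whose rank is the subject of the fundamental lemma. Under stationary unit white noise, $\phi_t$ has identity covariance.

We also allow the $N$ rows to come from $k$ trajectories, each contributing $N/k$ consecutive windows. The main case is $k=1$. Write
\[
d=N-n-Tp,\qquad r=p+k .
\]
Full column rank requires the number $d$ of spare rows to be nonnegative. Polynomial factors are expressed through one parameter $M$, which can be any number with
\[
M\ge\max\{2,\;N,\;p,\;(1-\rho)^{-1}\}.
\]
Our probability bounds have the form $1-1/M$, so higher confidence is obtained by enlarging $M$.

\begin{definition}
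A family of real random variables is \emph{regular} if its members are independent and each has density at most $M$ and second moment at most $M$.

An \emph{experiment is regular} if the entries of $u_t$, over all $t\in\mathbb Z$ and all trajectories, form a regular family, and each trajectory has $x_1=\sum_{j\ge0}A^jBu_{-j}$.

The matrix $B$ is \emph{generic} if it is independent of the inputs, its entries form a regular family, $(A,B)$ is almost surely controllable, and $\E\tr\Gamma\le M$.
\end{definition}

In a regular experiment the plant is already running when recording starts. The earlier inputs are not observed. Means need not vanish, so any bounded signal with a small added dither qualifies. Similarly, a generic $B$ can be a small random perturbation of a fixed matrix, as in smoothed analysis \cite{sst}.

\subsection{Flattening the Characteristic Polynomial}

The \emph{dynamic range} of a nonzero polynomial $f$ is $\dr(f)=\max_\TT|f|/\min_\TT|f|\in[1,\infty]$. Our results are stated in terms of
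\begin{equation}\label{kappa}
\kappa_d=\inf\{\dr(\chi s):\ s\in\C[z],\ s\ne0,\ \deg s\le d\}.
\end{equation}
This is a nonincreasing function of $d$. By the Fej\'er--Riesz theorem it is the value of a convex program: $\kappa_d^2$ is the least $\beta$ such that $1\le|\chi|^2g\le\beta$ on $\TT$ for some real trigonometric polynomial $g$ of degree at most $d$.

\section{Results on Persistency of Excitation}

We first state the special case of the main theorem that concerns the input alone.

\begin{theorem}\label{thm:hankel}
Let $N\ge Tp\ge1$ and $M\ge\max\{2,N\}$. If the entries of $u_1,\dots,u_{\bar N}$ form a regular family, then with probability at least $1-1/M$,
\[
\smin(U)\ge M^{-c}.
\]
\end{theorem}

The exponent depends on neither $T$ nor $p$, and $U$ may be square. With $k$ trajectories the same bound holds, and it covers block Hankel matrices with $k\times p$ blocks. The main theorem shows what changes when the state is included.

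\begin{theorem}\label{thm:main}
Suppose $d\ge0$.
\begin{enumerate}
\item[(a)] For every $B$, and for all inputs and initial states with $\|u_t\|\le M$ and $\|\Gamma^{-1/2}x_1\|\le M$,
\[
\smin(\Phi)\le M^{c}\,\kappa_d^{-1/r}.
\]
\item[(b)] Let the experiment be regular. If $B$ is generic, or if $p=1$ and $B$ is any fixed vector, then with probability at least $1-1/M$,
\[
\smin(\Phi)\ge M^{-c}\,\kappa_d^{-1/r}.
\]
\item[(c)] Let the experiment be regular. For every fixed $B$, with probability at least $1-1/M$,
\[
\smin(\Phi)\ge M^{-cr}\,\kappa_d^{-1}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:hankel} is part (b) with $n=0$. In that case $\kappa_d=1$, there is no condition on $B$, and the inputs outside $[1,\bar N]$ can be filled in with independent Gaussians.

Parts (a) and (b) match up to $M^c$, while $\kappa_d$ can be exponential in $n$. Part (a) is deterministic, so it applies to inputs designed with full knowledge of the system or chosen by feedback. In the setting of (b), such inputs improve on white noise by at most a polynomial factor. The exponent $1/(p+k)$ also measures the price of using a single trajectory: at fixed $N$ and $d$, one more trajectory has the same effect as one more input channel.

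\medskip\noindent{\bf Remark:} For $p>1$, part (b) cannot hold for all $B$. If only one column of $B$ is nonzero and $T=0$, then part (a) applies with $p=1$ and gives the smaller value $\kappa_d^{-1/(1+k)}$. Still, when $r$ is bounded, parts (a) and (c) show for \emph{every} system that the data are polynomially conditioned if and only if $\kappa_d$ is polynomially bounded.

\subsection{Learning Markov Parameters without Oversampling}

Let $k=1$ and $G=[D,~CB,~\dots,~CA^{T-2}B]$, and let $Y$ have rows $y_T^*,\dots,y_{\bar N}^*$. The estimator of \cite{oo} is $\hat G=(U^\dagger Y)^*$.

\begin{corollary}\label{cor:ls}
Let the $u_t$ be independent $\mathcal N(0,\sigma_u^2I_p)$ vectors, and suppose $\E\|y_t-G\bar u_t\|^2\le\sigma^2$ for $T\le t\le\bar N$. For every $N\ge Tp$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat G-G\|_F\le (2N/\delta)^{c}\,\sigma/\sigma_u .
\]
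\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:hankel} to $u_t/\sigma_u$ with $M=2N/\delta$. By Markov's inequality, $\|Y-UG^*\|_F^2\le2N\sigma^2/\delta$ with probability at least $1-\delta/2$. Finally, $\|\hat G-G\|_F\le\|Y-UG^*\|_F/\smin(U)$.
\end{proof}

The corollary makes no assumption on $B$, and the system may start from rest. In the model of \cite{oo}, their Lemma 3.3 bounds $\sigma^2$ by the measurement noise, process noise and truncation terms.

\section{Poles to Sample Size:\\ The Critical Length of an Experiment}

We now determine when $\kappa_d$ is polynomially bounded. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with $n\ge1$, and put
\[
\tau(z)=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad N_\star=\max_{z\in\TT}\tau(z).
\]
The function $\tau$ is the group delay of the all-pass filter with these poles. It is familiar from asymptotic variance formulas \cite{nhg}. Its mean on $\TT$ is $n$, and $n\le N_\star\le n(1+\rho)/(1-\rho)$.

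\begin{theorem}\label{thm:delay}
Let $d\ge0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n+d\ge N_\star$, then $\kappa_d\le 25(n+1)^2/(1-\rho)^2$.
\item[(b)] If $n+d\le(1-\eps)N_\star$, then $\kappa_d\ge\exp\big(\eps^2(1-\rho)N_\star/16\big)$.
\end{enumerate}
\end{theorem}

For fixed $\rho$ and $r$, an experiment therefore passes through three regimes. Below $N=n+Tp$ the data are rank deficient. From there up to $(1-\eps)N_\star+Tp$ they are exponentially ill-conditioned for every bounded input. From $N_\star+Tp$ on, a regular experiment is polynomially conditioned. No constant or logarithmic factor multiplies this last threshold.

\section{Non-Asymptotic Identification from a Short Trajectory}\label{sec:id}

In this section $k=1$ and $n\ge1$. The least-squares method needs a long horizon to suppress its truncation error. We describe an estimator that only needs $T$ to exceed the observability index, and then prove a lower bound for all estimators.

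\subsection{Identification Algorithm}

Stack the outputs into $\bar y_t\in\R^{Tm}$ in the same way as $\bar u_t$, and let $\bar Y$ have rows $\bar y_t^*$. Put $a(z)=[z^{T-1}~\dots~z~1]^\top$. Given a noise level $\nu>0$ and $z\in\TT$, let $\hat\Gc(z)$ be the optimal $Q$ in
\begin{equation}\label{est}
\min_{Q\in\C^{m\times p},\;V\in\C^{N\times p}}\ \|\bar Y^*V-a(z)\otimes Q\|_F^2+\nu^2\|V\|_F^2
\quad\text{subject to}\quad U^*V=a(z)\otimes I_p .
\end{equation}
The program combines the recorded windows into a sinusoidal one. It is a regularized form of the data-driven frequency response formula of \cite{mo}, and it does not use the order $n$.

Let $H$ be the Hankel matrix with blocks $CA^{i+j}B$, for $0\le i\le T-2$ and $j\ge0$. It has rank $n$ when the system is observable with index at most $T-1$.

\begin{theorem}\label{thm:id}
Suppose $H$ has rank $n$, $\Phi$ has full column rank, and the disturbances are arbitrary subject to $\|e_t\|\le\nu$. Then
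\[
\max_{z\in\TT}\|\hat\Gc(z)-\Gc(z)\|\le M^{c}\,\frac{\|H\|}{\sigma_n(H)}\,\frac{\nu}{\smin(\Phi)} .
\]
In the setting of Theorem \ref{thm:main}(b), with probability at least $1-1/M$, the error is therefore at most
\[
M^{c}\,\frac{\|H\|}{\sigma_n(H)}\,\kappa_d^{1/(p+1)}\,\nu .
\]
\end{theorem}

The Fourier coefficients of $\hat\Gc$ estimate all Markov parameters. A Hankel matrix has norm at most the supremum norm of its symbol, so every Hankel matrix built from these estimates obeys the same error bound. This is the input required by the stability result for Ho-Kalman \cite[Corollary 5.4]{oo}, which converts it into a guarantee for a balanced realization.

If the observability index is $\ell$, the theorem applies from $\bar N=n+\ell+(\ell+1)p$ on. This is the minimal length of the noise-free theory \cite{shortest}. When $n=m\ell$, the number $m\bar N$ of recorded output values equals $n(m+p)+mp+n$, the number of unknowns in the system and its initial state.

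\subsection{A Lower Bound for All Learners}

The dependence on $\kappa$ cannot be avoided, even if only $C$ is unknown.

\begin{theorem}\label{thm:lb}
Fix $(A,B)$, $D=0$, a length $\bar N$ with $n\le\bar N\le M$, and $x_1$ with $\|\Gamma^{-1/2}x_1\|\le M$. Let $C\Gamma^{1/2}$ have independent standard normal entries, and let the $e_t\sim\mathcal N(0,\nu^2I_m)$ be independent of each other and of $C$. A learner knows $A,B,D,x_1$, chooses inputs with $\|u_t\|\le M$ adaptively, and observes $y_1,\dots,y_{\bar N}$. Every estimate $\hat\Gc$ that it can form satisfies
\[
\E\int_0^{2\pi}\|\hat\Gc(e^{i\theta})-\Gc(e^{i\theta})\|_F^2\,\frac{d\theta}{2\pi}\ \ge\ \frac m2\min\Big\{1,\;M^{-c}\,\kappa_{\bar N-n}^{2/(p+1)}\,\nu^2\Big\}.
\]
\end{theorem}

Combining these two results with Theorems \ref{thm:main} and \ref{thm:delay} gives the sample size for robust identification.

\begin{corollary}
Let $H$ have rank $n$ and $\|e_t\|\le\nu$. If the experiment is regular and $\bar N\ge N_\star+T(p+1)-1$, then with probability at least $1-1/M$ the estimator \eqref{est} has error at most $M^{cp}\nu\|H\|/\sigma_n(H)$. For generic $B$, the factor $M^{cp}$ improves to $M^c$.

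If instead $n\le\bar N\le(1-\eps)N_\star$, every learner in Theorem \ref{thm:lb} has root mean squared error at least
\[
\frac12\min\Big\{1,\;M^{-c}\,\nu\exp\Big(\frac{\eps^2(1-\rho)N_\star}{16(p+1)}\Big)\Big\}.
\]
\end{corollary}

The indices of $\kappa$ in Theorems \ref{thm:id} and \ref{thm:lb} differ by $T(p+1)-1$. By Lemma \ref{lem:eq}, this changes $\kappa^{1/(p+1)}$ by a factor of at most $M^{cT}$. For a bounded horizon and a polynomially conditioned $H$, the two noise amplification factors thus agree up to a polynomial at every length where both apply.

\section{Examples}

Take $k=1$ and $T=0$, and consider the shortest experiment $N=n$.

Let $p=1$ and place all poles at $\rho\in(0,1)$. Then $\smin(\Phi)$ equals $\big(\frac{1-\rho}{1+\rho}\big)^{n/2}$ up to a polynomial factor, and $N_\star=n\frac{1+\rho}{1-\rho}$.

Now space the poles evenly on the circle of radius $\rho$. Then $\chi=z^n-\rho^n$ and $\kappa_0=\frac{1+\rho^n}{1-\rho^n}$, so $n$ samples already give polynomial conditioning. The two systems have the same order and spectral radius, so no bound in these two quantities can separate them.

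Finally, consider the ensemble simulated in \cite{oo}: $A$ is diagonal with independent entries uniform on $[0,0.9]$, $B$ is Gaussian, and $p=3$. As $n\to\infty$,
\[
\frac{\log\kappa_0}{n}\to\frac1{0.9}\int_0^{0.9}\log\frac{1+\lambda}{1-\lambda}\,d\lambda\approx1.10,\qquad
\frac{N_\star}{n}\to\frac1{0.9}\int_0^{0.9}\frac{1+\lambda}{1-\lambda}\,d\lambda\approx4.12 .
\]
Hence $n$ whitened states have smallest singular value about $e^{-0.275n}$, and the exponential loss disappears at about $4.12\,n$ samples.

\section{Conclusions}

The conditioning of a short experiment is governed by a scalar approximation problem for the characteristic polynomial. For Markov parameters this problem is trivial, and least squares is robust at $N=Tp$. For a general system it identifies the peak group delay as the critical length.

Several questions remain. We did not optimize the exponent $c$, so our error bounds are informative at high signal-to-noise ratio and do not replace the $1/\sqrt N$ rates known for long trajectories. The lower bounds on $\smin(\Phi)$ need inputs with densities, which excludes undithered binary signals, and for $n\ge1$ they need a plant that is already running. For a fixed multi-input $B$, there is a gap between parts (a) and (c) of Theorem \ref{thm:main}, and we do not know whether the polynomial factor in (c) must depend on $r$.

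\appendix

\section{Proof Idea and Preliminaries}

The lower bound in Theorem \ref{thm:main}(b) is proved as follows. We add $d$ artificial states to make the data matrix square, and encode its inverse in an $r\times r$ matrix $K(z,w)$ indexed by two frequencies. The entries of $K$ are rational functions of the data, so their logarithmic derivatives are typically small. By itself this says nothing about their size. However, a suitable perturbation of the data changes $K(z,w)$ by essentially $K(z,\zeta)EK(\zeta,w)$, with $E$ arbitrary. This forces all singular values of $K$ to be comparable. Their product is $|\chi(z)/\chi(w)|$, which is not random, and taking the $r$-th root gives the theorem.

From now on, $a\lesssim b$ means $a\le M^cb$ for an absolute constant $c$. Note that $n,T,k,d,r\lesssim1$. A tilde denotes whitened coordinates:
\[
\tilde A=\Gamma^{-1/2}A\Gamma^{1/2},\qquad \tilde B=\Gamma^{-1/2}B,\qquad \tilde C=C\Gamma^{1/2}.
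\]
Since $\tilde A\tilde A^*+\tilde B\tilde B^*=I$, both $\tilde A$ and $\tilde B$ are contractions.

\subsection{Two Elementary Lemmas}

The first lemma is a crude form of a resolvent bound of Davies and Simon \cite{ds}.

\begin{lemma}\label{lem:res}
Let $n\ge1$ and $\Lambda=3n/(1-\rho)$. Then $\|(z-\tilde A)^{-1}\|\le\Lambda$ for $z\in\TT$, and $\|\tilde A^j\|\le2\Lambda e^{-j/(2\Lambda)}$ for $j\ge0$. In particular, $\sum_{j\ge0}(1+j)^2\|\tilde A^j\|\lesssim1$.
\end{lemma}
\begin{proof}
Let $Q=(I-\bar z\tilde A)^{-1}$. The matrix $Q+Q^*-I=Q(I-\tilde A\tilde A^*)Q^*$ is positive semidefinite, so its Frobenius norm is at most its trace, which is at most $2n/(1-\rho)$. In a Schur basis $Q$ is upper triangular. Its strictly upper part is that of $Q+Q^*-I$, and its diagonal entries have modulus at most $1/(1-\rho)$. Hence $\|Q\|\le\Lambda$.

By a Neumann series, the resolvent has norm at most $2\Lambda$ on the circle of radius $1-1/(2\Lambda)>\rho$. Cauchy's formula on this circle bounds the powers.
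\end{proof}

Put $\eta=(1-\rho)/(n+1)$ and $f_\eta(z)=f((1+\eta)z)$. For $z\in\TT$, each ratio $|(1+\eta)z-\lambda_i|/|z-\lambda_i|$ lies in $[1,1+\frac1{n+1}]$. Thus $1\le|\chi_\eta/\chi|\le e$ on $\TT$, and every nonzero polynomial $s$ satisfies
\begin{equation}\label{dilate}
\dr(\chi s_\eta)\le e\,\dr\big((\chi s)_\eta\big).
\end{equation}

\begin{lemma}\label{lem:eq}
There is a real monic polynomial $s$ of degree $d$ with $\dr(\chi s)\le6\kappa_d$ whose roots are simple, nonzero, not eigenvalues of $A$, and of modulus less than $1/(1+\eta)$. Consequently, $\kappa_d\le6(3/\eta)^j\kappa_{d+j}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Choose $g$ of degree at most $d$ with $\dr(\chi g)\le2\kappa_d$. By Fej\'er--Riesz, $|g(z)|^2+|g(\bar z)|^2=|f(z)|^2$ on $\TT$ for a real polynomial $f$ with all roots in the open unit disc. After multiplying by a power of $z$, we have $\deg f=d$. Since $\chi$ is real, $\dr(\chi f)\le2\kappa_d$.

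The function $\chi f/z^{n+d}$ is analytic and nonzero on $|z|\ge1$, including infinity. The maximum principle gives $\dr((\chi f)_\eta)\le2\kappa_d$, so $\dr(\chi f_\eta)\le2e\kappa_d<6\kappa_d$ by \eqref{dilate}. Normalize $f_\eta$ and perturb its real coefficients slightly to obtain $s$.

For the last claim, take the polynomial for $d+j$ and delete $j$ linear factors. Each has dynamic range at most $(2+\eta)/\eta\le3/\eta$.
\end{proof}

\subsection{The Displacement Equation}

Let $T=0$ and $h=N/k$. Collect the states and inputs of the $k$ trajectories at time $t$ into $X_t\in\R^{n\times k}$ and $W_t\in\R^{p\times k}$. Put
\[
X=[X_1~\dots~X_h],\qquad W=[W_1~\dots~W_h],\qquad J=[0~\dots~0~I_k]\in\R^{k\times N}.
\]
Let $Z$ be the nilpotent $N\times N$ block shift, so that $XZ=[X_2~\dots~X_h~0]$. On $\TT$ we have $\|(z-Z)^{-1}\|\le N$. The recursion $X_{t+1}=AX_t+BW_t$, $1\le t\le h$, is equivalent to
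\begin{equation}\label{syl}
XZ-AX=FL,\qquad F=[B~~{-X_{h+1}}]\in\R^{n\times r},\qquad L=\begin{bmatrix}W\\J\end{bmatrix}\in\R^{r\times N}.
\end{equation}
Thus $X$ has displacement rank at most $r$ \cite{kkm}. Equivalently, for every $z$,
\begin{equation}\label{syl2}
FL=(z-A)X-X(z-Z).
\end{equation}
Write $\tilde X=\Gamma^{-1/2}X$ and $\tilde F=\Gamma^{-1/2}F$. Up to the order of its rows, $\Phi=\tilde X^*$.

\section{Upper Bounding the Excitation}

We prove Theorem \ref{thm:main}(a). The vectors $\phi_t$ are the states of a delay line of length $T$ feeding the whitened plant. This system has identity Gramian and characteristic polynomial $z^{Tp}\chi$, so it has the same $d$, $\rho$ and $\kappa_d$. Its initial state has norm $\lesssim1$. We may therefore assume $T=0$ and $\Gamma=I$. Set $W_h=0$, which does not affect $X$. Then $\|X\|,\|F\|,\|L\|\lesssim1$.

Let $\sigma=\smin(X)$, and assume $\sigma>0$, since otherwise there is nothing to prove. The space
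\[
\mathcal V=\{(v,b)\in\C^N\times\C^r:\ Xv=Fb\}
\]
has dimension $r+d$. Let $\Psi(z)$ be the $r\times(r+d)$ matrix of the map $(v,b)\mapsto b+L(z-Z)^{-1}v$ in a fixed orthonormal basis of $\mathcal V$.

\medskip\noindent{\bf Singular values of $\Psi$:} Fix $z\in\TT$. Clearly $\|\Psi(z)\|\lesssim1$. Given $g\in\C^r$, set
\[
v'=X^\dagger(z-A)^{-1}Fg,\qquad v=(z-Z)v',\qquad b=g-Lv'.
\]
By \eqref{syl2}, $Xv-Fb=(z-A)Xv'-Fg=0$, so $(v,b)\in\mathcal V$. Its image is $g$. Its norm is $\lesssim\|g\|/\sigma$, by Lemma \ref{lem:res} and $\sigma\lesssim1$. Hence all $r$ singular values of $\Psi(z)$ lie in $[M^{-c}\sigma,M^c]$.

\medskip\noindent{\bf Minors of $\Psi$:} Let $r$ of the basis vectors form the columns of $V\in\C^{N\times r}$ and $Q\in\C^{r\times r}$, so that $XV=FQ$. The corresponding minor is
\[
\det\big(Q+L(z-Z)^{-1}V\big)=z^{-N}\det\Pi(z),\qquad \Pi(z)=\begin{bmatrix}z-Z&-V\\L&Q\end{bmatrix}.
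\]
The polynomial $\det\Pi$ has degree at most $N$. By \eqref{syl2},
\[
[X~~F]\,\Pi(z)=(z-A)\,[X~~0].
\]
The matrix $[X~~F]$ has full row rank, so it can be completed to a constant invertible matrix. Multiplying $\Pi(z)$ by this matrix and taking determinants shows that $\chi$ divides $\det\Pi$. Every $r\times r$ minor of $\Psi$ therefore has the form $z^{-N}\chi s_I$ with $\deg s_I\le d$.

\medskip
By Cauchy--Binet and Fej\'er--Riesz, $\det(\Psi\Psi^*)=|\chi|^2\sum_I|s_I|^2=|\chi s|^2$ on $\TT$, for a polynomial $s$ of degree at most $d$. The singular value bounds give $\kappa_d\le\dr(\chi s)\le(M^{c}/\sigma)^r$, which is the claim. \qed

\section{Lower Bounding the Excitation}

We first treat square data matrices.

\begin{proposition}\label{prop:sq}
Let $T=0$, $N=n$ and $\kappa=\dr(\chi)$, and let the experiment be regular. With probability at least $1-1/M$, the matrix $X$ is invertible and
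\begin{enumerate}
\item[(i)] $\|\tilde X^{-1}\|\le M^c\kappa^{1/r}$ if $B$ is generic;
\item[(ii)] $\|\tilde X^{-1}\|\le M^{cr}\kappa$ if $B$ is fixed.
\end{enumerate}
\end{proposition}

The next three subsections work under these hypotheses. By Lemma \ref{lem:res} we can fix a deterministic integer $q$ with $N\le q\lesssim1$ and $\|\tilde A^q\|\le1/2$. Let $\Omega$ be the set of $4q$-th roots of unity. Its points are at least $1/q$ apart. It splits into four cosets $\Omega_0,\dots,\Omega_3$, on each of which $z^q$ is constant.

\subsection{Encoding the Inverse}

For invertible $X$ and $|z|,|w|\ge1$, define the $r\times r$ matrices
\[
R(z,w)=L(z-Z)^{-1}X^{-1}(w-A)^{-1}F,\qquad K(z,w)=I+(w-z)R(z,w).
\]
They are unchanged when $A,X,F$ are replaced by $\tilde A,\tilde X,\tilde F$. The identities in the next lemma are classical in the theory of rational matrix functions with prescribed zeros and poles \cite{bgr}. We include the short proof.

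\begin{lemma}\label{lem:chain}
We have $K(z,\zeta)K(\zeta,w)=K(z,w)$, and hence $K(w,z)=K(z,w)^{-1}$. For $z,w\in\TT$,
\[
|\det K(z,w)|=|\chi(z)/\chi(w)|\in[\kappa^{-1},\kappa].
\]
\end{lemma}
\begin{proof}
By \eqref{syl2}, $X^{-1}(\zeta-A)^{-1}FL(\zeta-Z)^{-1}X^{-1}=(\zeta-Z)^{-1}X^{-1}-X^{-1}(\zeta-A)^{-1}$. For $\zeta\ne z,w$, the resolvent identity then gives
\[
R(z,\zeta)R(\zeta,w)=\frac{R(z,w)-R(\zeta,w)}{\zeta-z}-\frac{R(z,\zeta)-R(z,w)}{w-\zeta}.
\]
Expanding $K(z,\zeta)K(\zeta,w)$ proves the first claim. Next, $K(z,\infty)=I+L(z-Z)^{-1}X^{-1}F$ has determinant
\[
z^{-n}\det(z-Z+X^{-1}FL)=z^{-n}\det(z-X^{-1}AX)=z^{-n}\chi(z),
\]
and $K(z,w)=K(z,\infty)K(w,\infty)^{-1}$.
\end{proof}

Let $P=[0~~I_k]\in\R^{k\times r}$ select the last $k$ rows.

\begin{lemma}\label{lem:rec}
For $i\ne j$, we have $\|\tilde X^{-1}\|\lesssim\max_{z\in\Omega_i,\,w\in\Omega_j}\|PK(z,w)\|$.
\end{lemma}
\begin{proof}
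The first $p$ columns of $PK(z,w)$ equal $(w-z)\,\alpha(z)\tilde X^{-1}\beta(w)$, where
\[
\alpha(z)=\sum_{l<h}z^{-l-1}JZ^l,\qquad
\beta(w)=(w-\tilde A)^{-1}\tilde B=Q\sum_{l<q}w^{-l-1}\tilde A^l\tilde B .
\]
Here $Q=(I-w^{-q}\tilde A^q)^{-1}$ is constant on $\Omega_j$. The average of $\alpha^*\alpha$ over $\Omega_i$ is $I$. The average of $\beta\beta^*$ over $\Omega_j$ is $Q\big(I-\tilde A^q(\tilde A^q)^*\big)Q^*\succeq I/3$. So the average of $\|\alpha\tilde X^{-1}\beta\|_F^2$ is at least $\|\tilde X^{-1}\|_F^2/3$. Finally, $|w-z|\ge1/q$.
\end{proof}

\subsection{Logarithmic Derivatives}

By a \emph{coordinate} $\omega$ we mean an entry of some $W_t$ with $t\le h$ or, when $B$ is generic, an entry of $B$. Let $t(\omega)$ be its time index, with $t(\omega)=0$ for entries of $B$. The following lemma is the only probabilistic step.

\begin{lemma}\label{lem:event}
With probability at least $1-1/M$, all of the following hold.
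\begin{enumerate}
\item[(i)] $X$ is invertible.
\item[(ii)] $\|W_t\|\lesssim1+|t|$ for all $t\le h$, and $\|\tilde X\|,\|\tilde F\|,\|L\|\lesssim1$. If $B$ is generic, also $\|\Gamma\|\lesssim1$.
\item[(iii)] For all $z,w\in\Omega$, every entry $f$ of $K(z,w)$ and every coordinate $\omega$,
\[
|\partial f/\partial\omega|\lesssim(1+|t(\omega)|)^2\,|f| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Condition on $B$. By controllability, $X_1$ is a surjective affine function of $W_0,\dots,W_{1-n}$ once the earlier inputs are fixed. So $(X_1,W)$ has a density, and it suffices to show that the polynomial $\det X$ in $(X_1,W)$ is not identically zero.

We argue as in \cite{hautus}. Start from any $x_1\ne0$, and suppose that the states $x_1,\dots,x_j$ of a trajectory are independent, with $j<n$. If $Ax_j+Bu$ lay in their span for every $u$, that span would contain the range of $B$ and be invariant under $A$. This contradicts controllability. Hence some trajectory has $n$ independent consecutive states. Cutting it into $k$ pieces gives an invertible $X$.

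(ii) Markov's inequality gives $\mathbb P\big(\|W_t\|>b(1+|t|)\big)\le pkM\,b^{-2}(1+|t|)^{-2}$ and, for generic $B$, $\mathbb P(\|\Gamma\|>b)\le M/b$. For $b=M^c$ these probabilities sum to at most $1/(2M)$. The remaining bounds follow from $\Gamma^{-1/2}X_t=\sum_{j\ge0}\tilde A^j\tilde BW_{t-1-j}$ and Lemma \ref{lem:res}.

(iii) Condition on all coordinates except $\omega$. The matrices $X,F,L$ are affine in $\omega$. So $f=g/\det X$ for polynomials in $\omega$ with $\deg g\le N+1$ and $\deg\det X\le N$. By (i), almost surely $\det X$ is not the zero polynomial. If $g$ is the zero polynomial, the claim is trivial. Otherwise
\[
\Big|\frac{\partial f/\partial\omega}{f}\Big|\le\frac{2N+1}{\operatorname{dist}(\omega,\mathcal Z)},
\]
where $\mathcal Z\subset\C$ consists of the at most $2N+1$ roots of $g\det X$. Since $\omega$ has density at most $M$, the right side exceeds $b$ with probability at most $2M(2N+1)^2/b$. Take $b=M^c(1+|t(\omega)|)^2$. There are at most $16q^2r^2$ functions $f$, and at most $p(k+n)$ coordinates per time index. The total failure probability is thus at most $1/(2M)$ for a suitable $c$.
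\end{proof}

\subsection{Perturbing the Experiment at One Frequency}

The next lemma is the main step. Its direction is opposite to the trivial bound $\|K(z,w)\|\le\|K(z,\zeta)\|\,\|K(\zeta,w)\|$.

\begin{lemma}\label{lem:var}
Assume the event of Lemma \ref{lem:event}. Let $z,\zeta,w\in\Omega$ be distinct and let $E\in\C^{r\times r}$ satisfy $\|E\|\le1$. If $B$ is fixed, assume also that the first $p$ columns of $E$ vanish. Then
\[
\|K(z,\zeta)\,E\,K(\zeta,w)\|\lesssim\|K(z,w)\| .
\]
\end{lemma}
\begin{proof}
We construct a direction $(\dot X,\dot F,\dot L)$, bound the derivative of $K$ in that direction, and then compute the derivative. Derivatives are extended complex-linearly to complex directions.

\medskip\noindent{\bf The direction:} Write $PEL(\zeta-Z)^{-1}=[S_1~\dots~S_h]$ in $k\times k$ blocks, and put $S=\sum_{l<h}(I_h\otimes S_{h-l})Z^l$. Then $S$ commutes with $Z$, $JS=PEL(\zeta-Z)^{-1}$ and $\|S\|\lesssim1$. Define
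\[
\dot F=-(\zeta-A)^{-1}FE,\qquad
\dot L=EL(\zeta-Z)^{-1}-LS,\qquad
\dot X=(\zeta-A)^{-1}FEL(\zeta-Z)^{-1}-XS .
\]
Using $\dot XZ-A\dot X=(\zeta-A)\dot X-\dot X(\zeta-Z)$ and \eqref{syl}, we find
\begin{equation}\label{lin}
\dot XZ-A\dot X=\dot FL+F\dot L .
\end{equation}
By the choice of $S$, the last $k$ rows of $\dot L$ vanish. Write $\dot F=[\dot B~~{-\dot X_{h+1}}]$, and let $[\dot W_1~\dots~\dot W_h]$ be the first $p$ rows of $\dot L$. Then \eqref{lin} reads
\[
\dot X_{t+1}=A\dot X_t+\dot BW_t+B\dot W_t,\qquad1\le t\le h,
\]
which is the linearization of the state recursion. When $B$ is fixed, the assumption on $E$ gives $\dot B=0$.

It remains to produce $\dot X_1$ by changing the past inputs. Put
\[
\Delta=\dot X_1-\sum_{j\ge0}A^j\dot BW_{-j},\qquad
\dot W_{-j}=B^*(A^*)^j\Gamma^{-1}\Delta=\tilde B^*(\tilde A^*)^j\Gamma^{-1/2}\Delta .
\]
By the definition of $\Gamma$, we have $\dot X_1=\sum_{j\ge0}A^j(\dot BW_{-j}+B\dot W_{-j})$. So $(\dot X,\dot F,\dot L)$ is the derivative of $(X,F,L)$ when the coordinates move with the velocities $\dot\omega$ given by $\dot B$ and the $\dot W_t$.

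\medskip\noindent{\bf Bounding the derivative:} By Lemmas \ref{lem:res} and \ref{lem:event}(ii), the matrices $\Gamma^{-1/2}\dot F$, $\Gamma^{-1/2}\dot X$ and $\dot L$ have norm $\lesssim1$, and then so does $\Gamma^{-1/2}\Delta$. Hence $\|\dot W_t\|\lesssim1$ for $1\le t\le h$, and $\|\dot W_{-j}\|\lesssim\|\tilde A^j\|$ for $j\ge0$. For generic $B$, also $\|\dot B\|\le\|\Gamma\|^{1/2}\|\Gamma^{-1/2}\dot F\|\lesssim1$. Thus
\[
\sum_\omega(1+|t(\omega)|)^2\,|\dot\omega|\lesssim1 .
\]
An entry $f$ of $K(z,w)$ is a rational function of the finitely many variables $(B,X_1,W)$, and the series for $\dot X_1$ converges absolutely. So the chain rule gives $\dot f=\sum_\omega\dot\omega\,\partial f/\partial\omega$. By Lemma \ref{lem:event}(iii), $|\dot f|\lesssim|f|$. Therefore
\begin{equation}\label{kdot}
\|\dot K(z,w)\|\lesssim\|K(z,w)\| .
\end{equation}

\medskip\noindent{\bf Computing the derivative:} Put $a=\zeta-z$ and $b=w-\zeta$. In the derivative of $R$, the two terms containing $S$ cancel because $S$ commutes with $Z$. By the resolvent identity, the other three terms are
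\[
\dot R(z,w)=E\,\frac{R(z,w)-R(\zeta,w)}{a}-R(z,\zeta)\,E\,R(\zeta,w)-\frac{R(z,\zeta)-R(z,w)}{b}\,E .
\]
Since $K(z,\zeta)=I+aR(z,\zeta)$ and $K(\zeta,w)=I+bR(\zeta,w)$, this says
\[
ab\,\dot R(z,w)=E+bER(z,w)+aR(z,w)E-K(z,\zeta)EK(\zeta,w).
\]
Multiplying by $a+b=w-z$ and rearranging gives
\[
(w-z)\,K(z,\zeta)EK(\zeta,w)=b\,EK(z,w)+a\,K(z,w)E-ab\,\dot K(z,w).
\]
The lemma follows from \eqref{kdot}, $|a|,|b|\le2$ and $|w-z|\ge1/q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sq}]
We work on the event of Lemma \ref{lem:event}. Lemma \ref{lem:var} holds there for all admissible $E$ at once, so $E$ may depend on the data.

(i) Maximizing over $E$ gives, for distinct $z,\zeta,w\in\Omega$,
\[
\|K(z,\zeta)\|\,\|K(\zeta,w)\|\lesssim\|K(z,w)\| .
\]
Exchanging $\zeta$ and $w$ gives $\|K(z,w)\|\,\|K(w,\zeta)\|\lesssim\|K(z,\zeta)\|$. Multiply the two inequalities and cancel. By Lemma \ref{lem:chain}, the result is
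\[
\|K(\zeta,w)\|\,\|K(\zeta,w)^{-1}\|\lesssim1 .
\]
Hence $\|K(\zeta,w)\|\lesssim\smin(K(\zeta,w))\le|\det K(\zeta,w)|^{1/r}\le\kappa^{1/r}$ for all distinct $\zeta,w\in\Omega$. Lemma \ref{lem:rec} gives the claim.

(ii) Now the admissible matrices are $E=E'P$ with $E'\in\C^{r\times k}$. Maximizing over $E'$ gives
\[
\|K(z,\zeta)\|\,\|PK(\zeta,w)\|\lesssim\|K(z,w)\|\lesssim\|\tilde X^{-1}\| .
\]
The last step uses the definition of $K$ and $\|\tilde X\|,\|\tilde F\|,\|L\|\lesssim1$. By Lemma \ref{lem:rec}, we can choose $\zeta\in\Omega_0$ and $w\in\Omega_1$ with $\|\tilde X^{-1}\|\lesssim\|PK(\zeta,w)\|$. Then $\|K(z,\zeta)\|\lesssim1$ for all $z\in\Omega_2\cup\Omega_3$. For $z\in\Omega_2$ and $z'\in\Omega_3$, Lemma \ref{lem:chain} gives
\[
\|K(z,z')\|\le\|K(z,\zeta)\|\,\|K(z',\zeta)^{-1}\|\le\|K(z,\zeta)\|\,\frac{\|K(z',\zeta)\|^{r-1}}{|\det K(z',\zeta)|}\le M^{cr}\kappa .
\]
Apply Lemma \ref{lem:rec} to $\Omega_2$ and $\Omega_3$.
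\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

\noindent{\bf Invertible $A$, or $n=0$:} Let $A_1$ be the $Tp\times Tp$ nilpotent matrix that shifts blocks of size $p$ downwards. Let $A_2$ be a real normal $d\times d$ matrix whose characteristic polynomial is the $s$ of Lemma \ref{lem:eq}. Take standard Gaussian matrices $B_1,B_2$, independent of each other and of everything else. Drive the system
\[
A_\sharp=A\oplus A_1\oplus A_2,\qquad B_\sharp=[B^*~~B_1^*~~B_2^*]^*
\]
with the same inputs $(u_t)_{t\in\mathbb Z}$. Its order is $N$, and its characteristic polynomial $z^{Tp}\chi s$ has dynamic range at most $6\kappa_d$.

The three subsystems are almost surely controllable and have disjoint spectra. So $(A_\sharp,B_\sharp)$ is almost surely controllable. We also have $(1-\rho(A_\sharp))^{-1}\lesssim1$. If $B$ is generic, then $\E\tr\Gamma_\sharp\le M+T^2p^2+2dp/\eta\lesssim1$, so $B_\sharp$ is generic with $M^c$ in place of $M$.

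The second component of the state $x^\sharp_{t+1}$ is $[B_1~~A_1B_1~\dots~A_1^{T-1}B_1]\,\bar u_t$. This square matrix is block triangular and almost surely invertible. Since $A$ is invertible, $x_{t+1}$ and $\bar u_t$ determine $x_{t-T+1}$ linearly. Hence $\phi_t=Qx^\sharp_{t+1}$ for a matrix $Q$ that does not depend on the inputs. Comparing covariances under unit white noise gives $Q\Gamma_\sharp Q^*=I$.

It follows that, up to the order of the columns, $\Phi^*=Q\Gamma_\sharp^{1/2}\tilde X_\sharp$. Here $Q\Gamma_\sharp^{1/2}$ has orthonormal rows and $\tilde X_\sharp$ is the square whitened state matrix of the enlarged system. So $\smin(\Phi)\ge\smin(\tilde X_\sharp)$. For generic $B$, apply Proposition \ref{prop:sq}(i). For fixed $B$, condition on $B_1,B_2$ and apply Proposition \ref{prop:sq}(ii).

\medskip\noindent{\bf Singular $A$:} Replace $A$ by $A+\eps I$, which preserves controllability. For all small $\eps>0$ this matrix is invertible, the hypotheses hold with $2M$, and $\kappa_d$ at most doubles. As $\eps\to0$, the data matrix converges almost surely to $\Phi$. A non-strict lower bound on $\smin$ defines a closed set, so the probability bound passes to the limit.

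\medskip\noindent{\bf Part (b) for $p=1$ and fixed $B$:} Let $g$ be an independent standard Gaussian vector. Since $\tilde B$ is a cyclic vector of $\tilde A$, we have $g=Q\tilde B$ for a polynomial $Q$ in $\tilde A$. Almost surely $(\tilde A,g)$ is controllable, and then $Q$ is invertible. The states of $(\tilde A,g)$ are $Q\Gamma^{-1/2}x_t$ and its Gramian is $QQ^*$. So its whitened data matrix has the same singular values as $\Phi$. The expected trace of this Gramian is $\sum_j\|\tilde A^j\|_F^2\lesssim1$. Thus $g$ is generic with $M^c$ in place of $M$, and the generic case applies. \qed

\section{Proof of Theorem \ref{thm:delay}}

\noindent{\bf Part (a):} We place the roots of the multiplier by rounding a phase function, a standard device for multiplier problems (see, e.g., \cite{hm}). The function
\[
\psi(\theta)=\frac12\int_0^\theta\big(n+d-\tau(e^{it})\big)\,dt
\]
is nondecreasing on $[0,2\pi]$, from $0$ to $\pi d$. Choose $\theta_j$ with $\psi(\theta_j)=\pi(j-\frac12)$ for $1\le j\le d$. Let $s(z)=\prod_j(z-e^{i\theta_j})$ and $f=\chi s/z^{n+d}$. On $|z|>1$, $\arg f$ is the bounded harmonic function $\sum_\lambda\arg(1-\lambda/z)$, where $\lambda$ runs over the roots of $\chi s$.

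At $z=e^{i\theta}$, the term of a root with $|\lambda|<1$ has $\theta$-derivative $\frac12\big(\frac{1-|\lambda|^2}{|z-\lambda|^2}-1\big)$. The term of $\lambda=e^{i\theta_j}$ has derivative $-\frac12$ and a jump of $\pi$ at $\theta_j$. Up to a constant, the boundary value of $\arg f$ is therefore
\[
\pi\,\#\{j:\theta_j<\theta\}-\psi(\theta)\in[-\pi/2,\pi/2].
\]
So $f$ maps $|z|>1$ into a half-plane whose boundary passes through the origin, and $f(\infty)=1$. The Schwarz--Pick lemma gives $\frac{|z|-1}{|z|+1}\le|f(z)|\le\frac{|z|+1}{|z|-1}$. By \eqref{dilate},
\[
\kappa_d\le\dr(\chi s_\eta)\le e\,(1+2/\eta)^2\le25/\eta^2 .
\]

\noindent{\bf Part (b):} Let $\deg s\le d$ and $\beta=\dr(\chi s)<\infty$. Reflecting roots in $\TT$ and multiplying by a power of $z$ do not change $\beta$. So we may assume that $s$ has $d$ roots, all in the open disc. Put $f(\xi)=\prod_\lambda(1-\lambda\xi)$, over the roots of $\chi s$. The harmonic function $\log|f|$ has oscillation at most $\log\beta$ on the unit disc. The interior gradient estimate gives $|f'(\xi)/f(\xi)|\le\log\beta/(1-|\xi|)$.

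Let $z_\star$ maximize $\tau$, and take $\xi=(1-t)\bar z_\star$ with $t=\eps(1-\rho)/4$. Each eigenvalue of $A$ satisfies $|1-\lambda_i\xi|\le(1+\eps/4)|z_\star-\lambda_i|$. Dropping the positive fractions that belong to roots of $s$, we obtain
\[
\Big|\frac{f'(\xi)}{f(\xi)}\Big|\ge-\operatorname{Re}\frac{\xi f'(\xi)}{f(\xi)}
=\frac12\sum_\lambda\Big(\frac{1-|\lambda\xi|^2}{|1-\lambda\xi|^2}-1\Big)
\ge\frac{(1-\eps/2)N_\star-(n+d)}2\ge\frac{\eps N_\star}4 .
\]
Hence $\log\beta\ge t\eps N_\star/4=\eps^2(1-\rho)N_\star/16$. \qed

\section{Proof of the Results on Identification}

\subsection{Proof of Theorem \ref{thm:id}}

Let $\sigma=\smin(\Phi)$, and let $\bar Y_0$ be the noise-free version of $\bar Y$. Then $\|\bar Y-\bar Y_0\|\le\sqrt{NT}\,\nu$. Fix $z\in\TT$ and let $V_0$ be the minimum norm solution of
\[
\Phi^*V_0=\begin{bmatrix}a(z)\otimes I_p\\ (z-\tilde A)^{-1}\tilde B\end{bmatrix}.
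\]
By Lemma \ref{lem:res}, $\|V_0\|_F\lesssim1/\sigma$. The right side is the input and initial state of a sinusoidal steady state, so $\bar Y_0^*V_0=a(z)\otimes\Gc(z)$. The pair $(\Gc(z),V_0)$ is thus feasible in \eqref{est}, with objective value $\lesssim\nu^2/\sigma^2$. Consequently the minimizer $(\hat\Gc(z),\hat V)$ satisfies
\[
\|\hat V\|_F\lesssim1/\sigma,\qquad \|\bar Y_0^*\hat V-a(z)\otimes\hat\Gc(z)\|\lesssim\nu/\sigma .
\]

Since $U^*(\hat V-V_0)=0$, the matrix $\bar Y_0^*(\hat V-V_0)$ is a free response. Its blocks are $\tilde C\tilde A^j\Xi$ for some $\Xi\in\C^{n\times p}$. With $\Delta=\hat\Gc(z)-\Gc(z)$, we get
\begin{equation}\label{free}
\|\tilde C\tilde A^j\Xi-z^j\Delta\|\lesssim\nu/\sigma,\qquad0\le j\le T-1 .
\end{equation}
Subtracting $z$ times the $j$-th expression from the next one gives $\|\tilde C\tilde A^j(\tilde A-z)\Xi\|\lesssim\nu/\sigma$ for $j\le T-2$. The matrix $O$ with block rows $\tilde C\tilde A^j$, $0\le j\le T-2$, satisfies $OO^*=HH^*$. By Lemma \ref{lem:res}, it follows that $\|\Xi\|\lesssim\nu/(\sigma\,\sigma_n(H))$. Now use \eqref{free} with $j=0$, together with $\|\tilde C\|\le\|H\|$. \qed

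\subsection{Proof of Theorem \ref{thm:lb}}

The learner can compute all the states. Let $\Phi$ have rows $(\Gamma^{-1/2}x_t)^*$ for $1\le t\le\bar N$. The rule that selects the inputs does not involve $C$. So, as a function of $\tilde C$, the likelihood is proportional to
\[
\exp\Big(-\frac1{2\nu^2}\sum_t\|y_t-\tilde C\,\Gamma^{-1/2}x_t\|^2\Big).
\]
Given the data, each row of $\tilde C$ is therefore Gaussian with covariance $(I+\Phi^*\Phi/\nu^2)^{-1}$.

The map $\tilde C\mapsto\tilde C(z-\tilde A)^{-1}\tilde B$ is a linear isometry from the Frobenius norm to $L_2(\TT)$. Hence the conditional mean squared error of any estimate is at least
\[
m\,\tr\big(I+\Phi^*\Phi/\nu^2\big)^{-1}\ge\frac{m}{1+\smin(\Phi)^2/\nu^2}.
\]
Theorem \ref{thm:main}(a), with $T=0$ and $N=\bar N$, gives $\smin(\Phi)\le M^c\kappa_{\bar N-n}^{-1/(p+1)}$ for every realization of the inputs. Taking expectations completes the proof. \qed

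\end{document}
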